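\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\e}{\epsilon}
\newcommand{\bA}{\bar A}
\allowdisplaybreaks

\begin{document}
\title{Closed-Loop Nash Equilibria of Convex Linear Quadratic Mean Field Games on Arbitrary Horizons: A Reflected Limit System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies closed-loop Nash equilibria of linear quadratic (LQ) mean field games (MFGs) on horizons that may exceed the escape time $T_*$ of the limiting asymmetric Riccati equation. The state weights are positive semidefinite and the control weight is positive definite. We rewrite the $N$-player Riccati system as the mean field system perturbed by a log-determinant barrier of strength $1/N$. For all such data and every horizon, the transformed solutions are relatively compact, and each limit solves a system in which the transition matrix $X$ of the population mean is reflected at $\det X=0$. The whole sequence converges if $X$ never loses more than one rank. This is automatic when there is no running state cost and the terminal weight has rank one, and the limit is then given by Skorokhod's formula. Two consequences follow. First, there is an open set of noiseless games with a unique mean field equilibrium whose open-loop and closed-loop Nash equilibria both converge, with finite costs, to different limits. Second, under nondegenerate noise the law of large numbers for the closed-loop population mean, known for $T<T_*$, fails for every $T>T_*$, whatever the type of singularity at $T_*$.
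\end{abstract}

\section{Introduction}

Mean field game (MFG) theory \cite{LL,HMC} rests on the premise that one player cannot move a large population. If the premise holds, it should not matter whether the others commit to open-loop controls or react to what they observe. Convergence of closed-loop Nash equilibria has been proved when the master equation has a smooth solution \cite{CDLL}. Monotonicity or semi-monotonicity gives estimates on the Nash system that are stable in the number $N$ of players \cite{CR,Red}, as well as bounds on the gap between open-loop and closed-loop equilibria \cite{CJR}. Without monotonicity, Lacker \cite{Lac} showed that closed-loop limits are weak mean field equilibria, for bounded data and nondegenerate noise. These results do not cover general LQ games, whose data are unbounded and need not be monotone.

For LQ games the sharpest results come from the direct approach, which solves the $N$-player game and then lets $N\to\infty$. Huang and Zhou \cite{HZ} proved that the rescaled closed-loop Riccati matrices exist and stay bounded in $N$ exactly when an asymmetric Riccati equation is solvable on the whole horizon. This means $T<T_*$ for an escape time $T_*$. See \cite{HY} for controlled diffusions. Liang, Wang and Zhang \cite{LWZ} treated open-loop and closed-loop equilibria together, asked whether the agreement of their limits is universal, and proved it for $T<T_*$. However, the MFG itself has a unique equilibrium for all $T$ outside a discrete set \cite{HZ}. The question of \cite{LWZ} therefore remains meaningful on all longer horizons, where the rescaling method gives no limit.

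In this paper we carry out the direct approach on arbitrary horizons. The key quantity is the effect of one player's action on the terminal population mean. After $T_*$ this effect need not vanish with $N$. It survives as the multiplier of the constraint that the flow of the population mean cannot reverse orientation. The contributions are as follows; all assume positive semidefinite state weights.
\begin{itemize}
\item For all coefficients and horizons, every limit point of the transformed closed-loop Riccati solutions solves one reflected system (Theorem \ref{th:limit}). If its transition matrix has corank at most one throughout, the solution is unique and the whole sequence converges. Any number of contacts with the constraint and releases from it is allowed, including tangential ones (Theorem \ref{th:unique}). A class of games of arbitrary dimension is solved in closed form (Theorem \ref{th:explicit}).
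\item For noiseless games whose mean field transition matrix has corank at most one and is invertible at $T$, we characterize when the two limits agree (Theorem \ref{th:compare}). On an open set of such games both limits exist, have finite costs, and differ (Theorem \ref{th:example}). So the answer to the question of \cite{LWZ} is negative.
\item With nondegenerate noise, the law of large numbers in closed loop fails for every $T>T_*$. No rank or transversality condition is needed (Theorem \ref{th:noise}).
\end{itemize}

The idea that small players can remain pivotal under exact observation is known from discrete-time games \cite{FL,FLP}. Limits that are not mean field equilibria are also known for ergodic games, through memory strategies \cite{CaR} or a $\liminf$ cost \cite{TZ}. Here the horizon is finite and the equilibrium is the standard linear feedback one. Our change of variables extends Radon's linearization of Riccati equations \cite{AFIJ}. We also borrow the barrier viewpoint of interior point methods \cite{FM}, Skorokhod's reflection formula \cite{Sko}, and the device of straightening an oblique reflection by a change of coordinates \cite{AO}.

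Section \ref{sec:form} sets up the game. Section \ref{sec:limit} identifies the closed-loop limit, and Section \ref{sec:comp} compares it with the open-loop and mean field equilibria. Section \ref{sec:conc} concludes. Proofs are collected in the appendices.

Notation: $|\cdot|$ is the Euclidean or Frobenius norm, $|x|_Q^2=x^TQx$, and $\succeq$ is the semidefinite order. For a square matrix $X$, $\adj X$ is the adjugate, $s_{\min}(X)$ is the least singular value, and the corank is $\dim\ker X$. We write $\e=1/N$. A prime denotes the derivative in the time to go $\tau=T-t$. Positive constants $c$, and those implied by $O(\cdot)$, may change from line to line but do not depend on $N$ or on the time variable.

\section{Problem Formulation}\label{sec:form}

\subsection{The $N$-player game and its closed-loop equilibrium}

Let $N\ge2$. Player $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^m$, with
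\begin{align}
dx_i&=(Ax_i+Gx^{(N)}+Bu_i)dt+\sigma\,dw_i,\qquad x^{(N)}=\frac1N\sum_{j=1}^Nx_j,\\
J_i&=\mathbb E\int_0^T\big(|x_i-\Gamma x^{(N)}|_Q^2+|u_i|_R^2\big)dt+\mathbb E|x_i(T)-\Gamma_fx^{(N)}(T)|_{Q_f}^2 .
\end{align}
The coefficients are constant and $\sigma\in\mathbb R^{n\times d}$. The following assumptions hold throughout.

\noindent\textbf{(A1)} $Q\succeq0$, $Q_f\succeq0$ and $R\succ0$.

\noindent\textbf{(A2)} The initial states $x_{i0}$ are i.i.d.\ with mean $\bar x_0$ and finite covariance $S_0$. The $w_i$ are independent $d$-dimensional Brownian motions, independent of the initial states.

Replacing $B$ by $BR^{-1/2}$, we take $R=I$. The constant cost offsets of \cite{HZ,LWZ} are omitted, since they can be absorbed by adding a constant state coordinate. Put
\[
\bA=A+G,\qquad \Upsilon=BB^T,\qquad M=I-\Gamma,\qquad M_f=I-\Gamma_f,\qquad \xi_i=x_i-x^{(N)}.
\]

Controls are square integrable and adapted to all initial states and noises. In an \emph{open-loop} Nash equilibrium no player gains by deviating while the others keep their control processes. In a \emph{closed-loop} Nash equilibrium the others keep their linear feedback laws.

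We write the closed-loop Riccati system of \cite{HZ,LWZ} in the coordinates $(\xi_i,x^{(N)})$. Consider the value function
\[
\mathcal V_i=\xi_i^TD(\tau)\xi_i+2\xi_i^TF(\tau)x^{(N)}+|x^{(N)}|^2_{W(\tau)}+\int_0^\tau\tr\big(\sigma^T[(1-\e)D+\e W]\sigma\big)ds .
\]
The associated feedback $-\frac12B^T\partial_{x_i}\mathcal V_i$ is
\begin{equation}\label{feedback}
\hat u_i=-B^T(S\xi_i+Kx^{(N)}),\qquad S=(1-\e)D+\e F^T,\qquad K=(1-\e)F+\e W.
\end{equation}
Under \eqref{feedback}, $\xi_i$ and $x^{(N)}$ have drift matrices $A_S=A-\Upsilon S$ and $A_K=\bA-\Upsilon K$. The dynamic programming equations therefore read
\begin{equation}\label{ric}
\left\{\begin{aligned}
D'&=DA_S+A_S^TD+S^T\Upsilon S+Q,& D(0)&=Q_f,\\
F'&=FA_K+A_S^TF+S^T\Upsilon K+QM,& F(0)&=Q_fM_f,\\
W'&=WA_K+A_K^TW+K^T\Upsilon K+M^TQM,& W(0)&=M_f^TQ_fM_f .
\end{aligned}\right.
\end{equation}
If \eqref{ric} is solvable on $[0,T]$ and the other players use \eqref{feedback}, It\^o's formula gives $J_i=\mathbb E\mathcal V_i|_{t=0}+\mathbb E\int_0^T|u_i-\hat u_i|^2dt$. So \eqref{feedback} is a Nash equilibrium. We call it \emph{the} closed-loop equilibrium; see \cite{SY,LWZ} for the converse passage from linear equilibria to Riccati equations. Hats refer to this equilibrium and checks to the open-loop one.

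\subsection{The mean field game and the escape time}

A mean field equilibrium corresponds to a solution of the two-point problem for the mean state and mean costate \cite{BSYY,HZ}:
\begin{equation}\label{mfg}
\dot{\bar x}=\bA\bar x-\Upsilon\bar p,\quad -\dot{\bar p}=A^T\bar p+QM\bar x,\quad \bar x(0)=\bar x_0,\quad \bar p(T)=Q_fM_f\bar x(T).
\end{equation}
Define $n\times n$ matrices by
\begin{equation}\label{free}
(X^0)'=-\bA X^0+\Upsilon U^0,\quad (U^0)'=A^TU^0+QMX^0,\quad X^0(0)=I,\quad U^0(0)=Q_fM_f .
\end{equation}
Then \eqref{mfg} is uniquely solvable if and only if $\det X^0(T)\ne0$, and in that case
\begin{equation}\label{mfgmean}
\bar x(t)=X^0(T-t)X^0(T)^{-1}\bar x_0 .
\end{equation}
The zeros of the analytic function $\det X^0$ are isolated. Let $T_*\in(0,\infty]$ be the first positive one. On $[0,T_*)$ the matrix $U^0(X^0)^{-1}$ is the sum $P_1^\infty+P_2^\infty$ of the two limiting Riccati solutions of \cite{LWZ}. Hence $T_*$ is the escape time of the asymmetric Riccati equation.

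\noindent\textbf{Problem (P1).} For arbitrary $T$, identify the limit of the closed-loop equilibria as $N\to\infty$.

\noindent\textbf{Problem (P2).} Decide whether it agrees with the open-loop limit and with \eqref{mfgmean}.

\section{Main Results for the Closed-Loop Limit}\label{sec:limit}

\subsection{A barrier form of the Riccati system}

Let $X'=-A_KX$, $X(0)=I$. Without noise, $X(T-t)$ maps the terminal mean to the mean at time $t$. As a fundamental matrix, it satisfies $\det X>0$. Set
\[
U=FX,\qquad C=X^TWX,\qquad \Theta=\e X^{-1},\qquad L=\Theta B,\qquad z=(X,U,D,C).
\]
An impulse $\delta$ in one player's control at time $T-\tau$ moves the terminal mean by $L(\tau)\delta$. We add a subscript $N$ when needed. The initial value $z_0=(I,Q_fM_f,Q_f,M_f^TQ_fM_f)$ does not depend on $N$.

\begin{lemma}\label{lem:form}
As long as the solution of \eqref{ric} exists,
\begin{equation}\label{barrier}
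\left\{\begin{aligned}
X'&=-\bA X+BZ,\qquad Z=(1-\e)B^TU+L^TC,\\
U'&=A^TU+QMX+\big((1-\e)DB+UL\big)\big(L^TC-\e B^TU\big),\\
D'&=DA+A^TD+Q-D\Upsilon D+(UL-\e DB)(UL-\e DB)^T,\\
C'&=X^TM^TQMX+Z^TZ,
\end{aligned}\right.
\end{equation}
and $\mathbf P:=\left(\begin{smallmatrix}D&U\\U^T&C\end{smallmatrix}\right)\succeq0$.
\end{lemma}

\textbf{Proof} We have $B^TKX=Z$ and $S^TB=(1-\e)DB+UL$. By \eqref{ric},
\begin{align*}
U'&=A^TU+QMX+S^TB(Z-B^TU),\\
D'&=DA+A^TD+Q-D\Upsilon D+(S-D)^T\Upsilon(S-D),
\end{align*}
and the terms with $A_K$ cancel in $C'$. This gives \eqref{barrier}. Also, \eqref{ric} is a Lyapunov equation for $\left(\begin{smallmatrix}D&F\\F^T&W\end{smallmatrix}\right)$ with positive semidefinite source and initial value, and $\mathbf P$ is congruent to this matrix. $\hfill\blacksquare$

The first equation contains $BL^TC=\e\Upsilon X^{-T}C$, and $X^{-T}$ is the gradient of $\log\det X$. This is the barrier term. Unlike $F$ and $W$, the new variables stay bounded on every horizon.

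\begin{lemma}\label{lem:bound}
Fix $T$. For all large $N$, \eqref{ric} is solvable on $[0,T]$, and on this interval
\[
|z_N|\le c,\qquad |\log\det X_N|\le c\log N,\qquad \int_{\tau_1}^{\tau_2}|L_N|^2\,d\tau\le c(\tau_2-\tau_1+\e\log N)
\]
for all $\tau_1\le\tau_2$. If $(\bA,B)$ is controllable, $c$ and the threshold for $N$ are locally uniform in the coefficients.
\end{lemma}

\textbf{Proof} See Appendix \ref{pf:bound}. $\hfill\blacksquare$

\subsection{The reflected system for Problem (P1)}

We set $\e=0$ in \eqref{barrier}, keep $L$ as a multiplier, and write $\Sigma$ for the weak limit of $L_NL_N^T$.

\begin{definition}\label{def}
A Lipschitz function $z=(X,U,D,C)$ on $[0,T]$, with $D,C$ symmetric and $z(0)=z_0$, is a reflected solution if there are bounded measurable $L,\Sigma$ such that, almost everywhere,
\begin{equation}\label{refl}
\left\{\begin{aligned}
X'&=-\bA X+BZ,\qquad Z=B^TU+L^TC,\\
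U'&=A^TU+QMX+DBL^TC+U\Sigma C,\\
D'&=DA+A^TD+Q-D\Upsilon D+U\Sigma U^T,\\
C'&=X^TM^TQMX+Z^TZ+C(\Sigma-LL^T)C,
\end{aligned}\right.
\end{equation}
and the following conditions hold.
\begin{itemize}
\item[\rm(R1)] $\det X\ge0$, $\ \Sigma\succeq LL^T$, $\ X\Sigma=0$, and $\tr(C\Sigma+LB^TU)=0$.
\item[\rm(R2)] Where $\rank[X,B]=n$, we have $L=\Theta B$ for some $\Theta$ with $X\Theta=\Theta X=0$. If in addition $X$ has corank one, $\Theta$ is a nonnegative multiple of $\adj X$.
\end{itemize}
\end{definition}

The right side of \eqref{refl} is affine in $(L,\Sigma)$, and both multipliers vanish where $X$ is invertible. Let $z^0=(X^0,U^0,D^0,C^0)$ solve \eqref{refl} with $L=0$ and $\Sigma=0$. It consists of \eqref{free}, the standard Riccati solution $D^0$, and the mean field cost matrix $C^0$, and it exists for all $\tau\ge0$. It is a reflected solution on $[0,T]$ exactly when $\det X^0\ge0$ there.

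\begin{theorem}\label{th:limit}
Let $T>0$ be arbitrary.
\begin{enumerate}
\item[\rm(i)] Every subsequence of $(z_N)$ has a further subsequence converging uniformly on $[0,T]$ to a reflected solution.
\item[\rm(ii)] For any reflected solution, at almost every time with $\det X=0$ and $\rank[X,B]=n$,
\begin{equation}\label{mult}
\Sigma=LL^T,\qquad L=-V(V^TCV)^{-1}V^TU^TB\,\Pi .
\end{equation}
Here the columns of $V$ form a basis of $\ker X$, and $\Pi$ is the orthogonal projection onto $B^T\ker X^T$. The condition $\rank[X,B]=n$ holds at all but countably many times of corank one, and at all times if $\rank B=n$.
\end{enumerate}
\end{theorem}

\textbf{Proof} See Appendix \ref{pf:limit}. $\hfill\blacksquare$

\begin{theorem}\label{th:unique}
Suppose that a reflected solution $z$ satisfies
\begin{equation}\label{rank}
\rank X(\tau)\ge n-1\quad\text{for all }\tau\in[0,T].
\end{equation}
Then it is the only reflected solution, $z_N\to z$ uniformly, and $L_N\to L$ in $L^2(0,T)$. If moreover $(\bA,B)$ is controllable, then \eqref{rank} persists under small changes of the coefficients that respect {\rm(A1)}, and $z$ depends continuously on them.
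\end{theorem}

\textbf{Proof} See Appendix \ref{pf:unique}. $\hfill\blacksquare$

Condition \eqref{rank} is vacuous for $n=1$. For $n\ge2$ it excludes a set of matrices of codimension four. It holds automatically in the following class, where $n,m,A,B,G,\Gamma_f$ are arbitrary.

\begin{theorem}\label{th:explicit}
Let $Q=0$ and $Q_f=aa^T$ with $a\in\mathbb R^n$. Put $f=M_f^Ta$ and
\[
\theta(\tau)=B^Te^{A^T\tau}a,\qquad \phi(\tau)=B^Te^{\bA^T\tau}f,\qquad h^0(\tau)=1+\int_0^\tau\phi^T\theta\,ds .
\]
Let
\begin{equation}\label{sko}
h(\tau)=h^0(\tau)-\min\Big\{0,\ \min_{0\le s\le\tau}h^0(s)\Big\}.
\end{equation}
Let $\vartheta=\theta$ where $h>0$, and let $\vartheta$ be the orthogonal projection of $\theta$ onto $\phi^\perp$ where $h=0$. Put $g(\tau)=\int_0^\tau e^{\bA s}B\vartheta\,ds$ and $\kappa(\tau)=1+\int_0^\tau|\vartheta|^2ds$. Then, on every horizon, $z_N$ converges uniformly to
\begin{equation}\label{explicit}
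X=e^{-\bA\tau}(I+gf^T),\quad U=e^{A^T\tau}af^T,\quad D=\kappa^{-1}e^{A^T\tau}aa^Te^{A\tau},\quad C=\kappa ff^T .
\end{equation}
Moreover $\det X=e^{-\tau\tr\bA}h$. The same formulas with $(\theta,h^0)$ in place of $(\vartheta,h)$ give $z^0$.
\end{theorem}

\textbf{Proof} See Appendix \ref{pf:explicit}. $\hfill\blacksquare$

\subsection{Discussion}

A linear feedback law generates an orientation-preserving flow, whereas \eqref{mfg} imposes no such restriction. When $X^0$ crosses $\det X=0$, the closed-loop limit cannot follow, and \eqref{mult} is the individual influence that keeps it on the constraint. It may later be released and obey the mean field equations again, but from a displaced position. In \eqref{sko} the displacement is the depth of the deepest negative excursion of $h^0$.

Condition \eqref{rank} cannot be dropped from the uniqueness statement. Take two uncoupled copies of a scalar game with $T>T_*$. Then $\det X^0\ge0$, so both $z^0$ and the pair of scalar limits are reflected solutions.

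The definition of asymptotic solvability in \cite{LWZ} asks only that the $N$-player Riccati system be solvable for large $N$. By Lemma \ref{lem:bound}, this holds in closed loop for every $T$ under (A1). Its equivalence with $T<T_*$ thus needs the boundedness requirement in the definition of \cite{HZ}.

\section{Main Results for the Comparison of Equilibria}\label{sec:comp}

\subsection{Problem (P2) without noise}

\begin{theorem}\label{th:compare}
Let $\sigma=0$ and $\det X^0(T)\ne0$, so that the mean field equilibrium \eqref{mfgmean} is unique.
\begin{enumerate}
\item[\rm(i)] For large $N$ there is a unique open-loop Nash equilibrium, and
\[
\sup_t\mathbb E|\check x^{(N)}(t)-\bar x(t)|^2\to0,\qquad \check J_i\to\tr(D^0(T)S_0)+|X^0(T)^{-1}\bar x_0|^2_{C^0(T)} .
\]
\item[\rm(ii)] Let a reflected solution satisfy \eqref{rank}. If $\det X(T)>0$, then
\[
\sup_t\mathbb E|\hat x^{(N)}(t)-X(T-t)X(T)^{-1}\bar x_0|^2\to0,\qquad \hat J_i\to\tr(D(T)S_0)+|X(T)^{-1}\bar x_0|^2_{C(T)} .
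\]
If $\det X(T)=0$, then $\mathbb E\hat x^{(N)}(T)$ is unbounded in $N$ for all $\bar x_0$ outside a proper subspace.
\item[\rm(iii)] If $\det X^0<0$ somewhere on $[0,T]$, then $\mathbb E\hat x^{(N)}$ does not converge pointwise to $\bar x$, for all $\bar x_0$ outside a proper subspace. If $\det X^0\ge0$ and $\rank X^0\ge n-1$ on $[0,T]$, then the limits in {\rm(i)} and {\rm(ii)} coincide for every $\bar x_0$.
\end{enumerate}
\end{theorem}

\textbf{Proof} See Appendix \ref{pf:compare}. $\hfill\blacksquare$

The disagreement need not come from divergence. Consider double integrators with
\begin{equation}\label{example}
\begin{gathered}
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad
Q_f=16\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad \Gamma_f=\begin{pmatrix}1&0\\0&5/4\end{pmatrix},\\
G=Q=\Gamma=0,\qquad \sigma=0,\qquad T=2,\qquad x_{i0}=(0,1)^T .
\end{gathered}
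\end{equation}

\begin{theorem}\label{th:example}
The game \eqref{example} has a unique mean field equilibrium. The open-loop controls converge to its control $4(t-1)$. The closed-loop controls converge in $L^2(0,2)$ to the function equal to $0$ on $[1,1+1/\sqrt2]$ and to $2(t-1)$ elsewhere. The costs satisfy
\[
\check J_i\to\frac{35}{3}\approx11.67,\qquad \hat J_i\to\frac{35-4\sqrt2}{12}\approx2.45 .
\]
For all $(A,B,G,Q,Q_f,\Gamma,\Gamma_f)$ close to \eqref{example} and satisfying {\rm(A1)}, the mean field equilibrium is still unique, and the two families converge to different mean trajectories with different finite costs.
\end{theorem}

\textbf{Proof} See Appendix \ref{pf:example}. $\hfill\blacksquare$

\subsection{Problem (P2) with noise}

In closed loop,
\begin{equation}\label{terminal}
\hat x^{(N)}(T)=X_N(T)^{-1}x^{(N)}(0)+\sum_{j=1}^N\int_0^T\Theta_N(T-t)\sigma\,dw_j(t).
\end{equation}
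The last term is a centered Gaussian vector, independent of the initial states, with total variance
\[
v_N=\e\int_0^T|X_N^{-1}\sigma|^2d\tau .
\]

\begin{theorem}\label{th:noise}
Let $\sigma\sigma^T\succ0$.
\begin{enumerate}
\item[\rm(i)] If $T<T_*$, then $v_N=O(1/N)$.
\item[\rm(ii)] If $T>T_*$, then $\liminf_Nv_N>0$. In particular, no subsequence of $\hat x^{(N)}(T)$ converges in probability to a constant.
\item[\rm(iii)] If $\det X^0<0$ somewhere on $[0,T]$, then $v_N\ge N/c$ and $\hat J_i\ge N/c$ for large $N$.
\end{enumerate}
\end{theorem}

\textbf{Proof} See Appendix \ref{pf:noise}. $\hfill\blacksquare$

\subsection{Discussion}

Part (i) of Theorem \ref{th:noise} is contained in \cite{HZ}; part (ii) shows that its threshold is exact. For the one-dimensional Brownian motions of \cite{LWZ}, the vectors $\sigma\in\mathbb R^n$ with $v_N\to0$ form a linear subspace. Applying (ii) with $\sigma=I$ shows that this subspace is proper when $T>T_*$.

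The example shows why noise matters. In closed loop the players bring the mean velocity close to zero at $t=1$ and hold it there for a while. During that period a single player has an effect of order one on the terminal mean, and takes it into account. The resulting cost is less than a quarter of the mean field cost. The same feedback also amplifies each player's noise, and the $N$ contributions add up in \eqref{terminal}.

\section{Conclusion}\label{sec:conc}

For LQ MFGs with positive semidefinite state weights, the limit points of closed-loop equilibria on any horizon are governed by a reflected version of the mean field system. The two systems coincide before the escape time. After it, open-loop and closed-loop equilibria of noiseless games can have different finite limits, and nondegenerate noise always destroys the closed-loop law of large numbers. We have not proved convergence of the whole sequence past a time of corank two or more, nor that generic data avoid such times. Indefinite state weights are also not covered.

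\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}

\section{Proofs for Results in Section \ref{sec:limit}}

\subsection{Proof of Lemma \ref{lem:bound}}\label{pf:bound}

We drop the subscript $N$ and work on the maximal interval of existence within $[0,T]$. Put
\[
\ell=\e\log\det X,\qquad a_1=\tr(B^TDB),\qquad a_2=\tr(B^TUL),\qquad a_3=\tr(L^TCL).
\]
Since $\mathbf P\succeq0$, the number $a_4=(1-\e)^2a_1+2(1-\e)a_2+a_3$ is nonnegative. By \eqref{barrier},
\begin{equation}\label{ell}
\ell'=a_3+(1-\e)a_2-\e\tr\bA,\qquad\text{so}\qquad 2\ell'\ge a_3-a_1-c .
\end{equation}

\emph{Step 1: an inequality for $D$.} Let $\mathbf J=\binom I0$ and $\mathbf Y=\binom{-\e B}{L}$. Then $UL-\e DB=\mathbf J^T\mathbf P\mathbf Y$ and $D=\mathbf J^T\mathbf P\mathbf J$. Since $\mathbf P^{1/2}\mathbf J(I+D)^{-1}\mathbf J^T\mathbf P^{1/2}\preceq I$,
\[
\tr\big[(UL-\e DB)^T(I+D)^{-1}(UL-\e DB)\big]\le\tr(\mathbf Y^T\mathbf P\mathbf Y)=\e^2a_1-2\e a_2+a_3 .
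\]
Also $D(I+D)^{-1}D\succeq D-I$, and the matrices $(I+D)^{-1}$ and $D(I+D)^{-1}$ are bounded. Hence
\[
(\log\det(I+D))'\le c-(1-\e^2)a_1-2\e a_2+a_3 .
\]
Subtracting a multiple of the identity in \eqref{ell} gives
\begin{equation}\label{lyap}
\Big(\log\det(I+D)-\frac{2\ell}{1-\e}\Big)'\le c-\frac{1+\e}{1-\e}\,a_4\le c .
\end{equation}

\emph{Step 2: upper bounds.} Consider an initial interval on which $\ell\le1$. There \eqref{lyap} gives $|D|\le c$, and then \eqref{ell} gives $\int a_3\le c$. We have $|U|^2\le\tr D\,\tr C$ and $|L^TC|^2\le a_3\tr C$, so $|Z|^2\le c(1+a_3)\tr C$. Thus $y=|X|^2+\tr C$ satisfies $y'\le c(1+a_3)y$. Gronwall's inequality yields $|z|\le c$, and therefore $\ell\le c\e$.

For large $N$ this is less than $1$. So $\ell$ never reaches $1$, and the bounds hold on the whole interval of existence. By \eqref{ell},
\begin{equation}\label{elllow}
\ell'\ge-c .
\end{equation}
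For fixed $N$ it follows that $X^{-1}$, $F$ and $W$ are bounded. The solution therefore extends to $[0,T]$.

\emph{Step 3: coercivity.} The equation for $X$ gives
\begin{equation}\label{duhamel}
e^{\bA\tau}X(\tau)=I+\int_0^\tau e^{\bA s}BZ\,ds .
\end{equation}
Since $\int_0^\tau|Zv|^2ds\le v^TC(\tau)v$ for every $v\in\mathbb R^n$, we obtain
\begin{equation}\label{coer}
|v|^2\le c\,(|Xv|^2+v^TCv).
\end{equation}
The same argument applies to $z^0$ and to every reflected solution. As $XL=\e B$, \eqref{coer} gives $|L|^2\le c(\e^2+a_3)$. With \eqref{ell},
\begin{equation}\label{L2}
\int_{\tau_1}^{\tau_2}|L|^2\,d\tau\le c(\tau_2-\tau_1)+c\,\big(\ell(\tau_2)-\ell(\tau_1)\big)^+ .
\end{equation}
In particular $L$ and $Z$ are bounded in $L^2(0,T)$.

\emph{Step 4: lower bound on $\det X$.} Let $\mathcal R$ be the controllable subspace of $(\bA,B)$. By the Cayley--Hamilton theorem, $e^{\bA s}=\sum_{j<n}\varphi_j(s)\bA^j$ with $\varphi_j(s)=s^j/j!+O(s^n)$. Equivalence of norms on polynomials of degree less than $n$ then gives, for small $\delta$ and every matrix $Y$,
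\begin{equation}\label{gram}
\int_0^\delta|Ye^{\bA s}B|^2ds\ge c^{-1}\delta^{2n-1}\sum_{j<n}|Y\bA^jB|^2 .
\end{equation}

Fix $\tau\ge\e$ and cut $[\tau-\e,\tau]$ into $N$ intervals of length $\e^2$. Since $\int_0^T|LZ|\le c$, one of them, $\mathcal I=[s_0,s_0+\e^2]$, satisfies $N\int_{\mathcal I}|LZ|\le c$. From $\Theta'=\Theta\bA-NLZ\Theta$ we get
\[
\Theta(s)=\Psi(s)\Theta(s_0)e^{\bA(s-s_0)},\qquad \Psi'=-NLZ\Psi,\quad\Psi(s_0)=I,
\]
and $|\Psi^{-1}|\le c$ on $\mathcal I$. Hence
\[
\int_0^{\e^2}|\Theta(s_0)e^{\bA s}B|^2ds\le c\int_{\mathcal I}|L|^2ds\le c .
\]
By \eqref{gram}, the restriction of $X(s_0)^{-1}$ to $\mathcal R$ has norm at most $cN^{2n}$. By \eqref{duhamel}, $X(s_0)$ preserves $\mathcal R$ and induces the same map as $e^{-\bA s_0}$ on $\mathbb R^n/\mathcal R$. So $\det X(s_0)\ge c^{-1}N^{-2n^2}$, and \eqref{elllow} gives $\ell(\tau)\ge-c\e\log N$. For $\tau<\e$ this follows from \eqref{elllow} alone.

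Together with Step 2 and \eqref{L2}, this proves the three bounds. All constants are locally uniform in the coefficients, except the one comparing $\sum_j|Y\bA^jB|^2$ with the norm of $Y$ on $\mathcal R$. That one is locally uniform near a controllable pair. $\hfill\blacksquare$

\subsection{Proof of Theorem \ref{th:limit}}\label{pf:limit}

\emph{Step 1: compactness and passage to the limit.} By Lemmas \ref{lem:form} and \ref{lem:bound}, $z_N$ solves \eqref{refl} with multipliers $(L_N,L_NL_N^T)$, up to an error $O(\e(1+|L_N|))$. Hence
\[
|z_N(\tau_2)-z_N(\tau_1)|\le c(|\tau_2-\tau_1|+\e\log N).
\]
Along a subsequence, $z_N$ converges uniformly to a Lipschitz function $z$, $L_N\rightharpoonup L$ in $L^2$, and the measures $L_NL_N^Td\tau$ converge weakly. By the last bound of Lemma \ref{lem:bound}, the limit measure has a bounded density $\Sigma$. Weak lower semicontinuity gives $\Sigma\succeq LL^T$, so $L$ is bounded. Since \eqref{refl} is affine in $(L,\Sigma)$, it passes to the limit in integral form.

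Clearly $\det X\ge0$, and $X_NL_NL_N^T=\e BL_N^T$ gives $X\Sigma=0$. Integrate the identity in \eqref{ell} over any interval and use $\ell_N\to0$. This gives the trace condition, so (R1) holds.

The set $\mathcal O=\{\tau:\rank[X,B]=n\}$ is relatively open. On its compact subsets,
\[
\Theta_N=(\e X_N^T+L_NB^T)(X_NX_N^T+\Upsilon)^{-1}
\]
converges weakly in $L^2$ to some $\Theta$. Then $L=\Theta B$, and $X_N\Theta_N=\Theta_NX_N=\e I$ gives $X\Theta=\Theta X=0$. We also have $\Theta_N=\mu_N\adj X_N$ with $\mu_N=\e/\det X_N>0$. On the open part of $\mathcal O$ where $\adj X\ne0$, the $\mu_N$ are locally bounded in $L^2$, so $\Theta=\mu\adj X$ with $\mu\ge0$. This proves (R2) and (i).

\emph{Step 2: the multiplier.} Let $z$ be any reflected solution. Let the columns of $V$ and $E$ be bases of $\ker X$ and $\ker X^T$. All but countably many $\tau$ are accumulation points of times at which $X$ has the same rank as $X(\tau)$. At such a $\tau$, the derivative $X'$, if it exists, is tangent to the manifold of matrices of that rank. Thus, almost everywhere,
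\begin{equation}\label{tangent}
0=E^TX'V=E^TBZV .
\end{equation}
On $\mathcal O$, (R2) gives $L=V\Lambda E^TB$ for a square matrix $\Lambda$. Then \eqref{tangent} reads
\[
E^T\Upsilon UV+(E^T\Upsilon E)\Lambda^T(V^TCV)=0 .
\]
Here $E^T\Upsilon E\succ0$ because $\tau\in\mathcal O$, and $V^TCV\succ0$ by \eqref{coer}. Solving for $\Lambda$ gives the formula for $L$.

Moreover $\tr(LZ)=\tr(\Lambda E^TBZV)=0$. Subtracting this from the trace condition in (R1) gives $\tr(C(\Sigma-LL^T))=0$. The matrix $\Sigma-LL^T\succeq0$ has range in $\ker X$, where $C$ is positive definite. So it vanishes.

\emph{Step 3: times of corank one.} Let $X(\tau_0)$ have corank one, and put $s=\tau-\tau_0$. Choose constant matrices $E_0,V_0$ with $\det(E_0V_0)>0$ and $E_0X(\tau_0)V_0=\mathrm{diag}(I_{n-1},0)$. For small $|s|$ write
\begin{equation}\label{chart}
E_0e^{\bA s}XV_0=\begin{pmatrix}P&Pq\\ rP&rPq+h\end{pmatrix},\qquad E_0e^{\bA s}B=\begin{pmatrix}B_1(s)\\ b(s)\end{pmatrix},
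\end{equation}
where $r,b$ are rows and $h$ is a scalar with the sign of $\det X$. (For $n=1$ only $h$ and $b$ are present.) At $s=0$ we have $(P,q,r,h)=(I,0,0,0)$.

Put $v=V_0\binom{-q}{1}$ and $\nu=b-rB_1$, and let $V_1$ consist of the first $n-1$ columns of $V_0$. Differentiating the first identity in \eqref{chart} and multiplying on the left by $(-r,1)$ gives
\begin{equation}\label{rh}
r'=\nu ZV_1P^{-1},\qquad h'=\nu Zv .
\end{equation}

The analytic function $b$ is not identically zero. Otherwise the last row $e_0^T$ of $E_0$ would annihilate $\mathcal R$, and \eqref{duhamel} would give $0=e_0^TX(\tau_0)=e_0^Te^{-\bA\tau_0}$, which is impossible. So $b(s)=s^kb_0(s)$ with $k\ge0$, $b_0$ analytic and $b_0(0)\ne0$. As $Z$ is bounded, Gronwall's inequality in \eqref{rh} gives
\begin{equation}\label{order}
|r|+|h|=O(|s|^{k+1}),\qquad \nu=s^k\big(b_0(0)+O(|s|)\big).
\end{equation}
When $h=0$, the row $(-r,1)$ spans the left kernel of the first matrix in \eqref{chart}, and its product with the second is $\nu$. So $\rank[X,B]=n$ for all small $s\ne0$. The times of corank one outside $\mathcal O$ are therefore isolated from one another, hence countable. $\hfill\blacksquare$

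\subsection{Proof of Theorem \ref{th:unique}}\label{pf:unique}

Let $\tilde z$ be a reflected solution equal to $z$ on $[0,\tau_0]$, with $\tau_0<T$. For uniqueness it suffices to show that they agree slightly beyond $\tau_0$. If $X(\tau_0)$ is invertible, both solve the same smooth equation there. Otherwise $X(\tau_0)$ has corank one, and we use \eqref{chart} for both solutions, with small $s\ge0$.

\emph{Step 1: rescaling the contact.} Put
\[
\omega=s^{-k}r,\qquad \chi=s^{-k}h,\qquad \nu_0=b_0-\omega B_1 ,
\]
so that $\nu=s^k\nu_0$ and $\nu_0\ne0$. When $h=0$, the matrix $(\adj X)B$ is a positive multiple of $v\nu$. By (R2) and Theorem \ref{th:limit}(ii), almost everywhere,
\[
L=\lambda\,v\nu_0,\qquad \Sigma=LL^T,\qquad \lambda\ge0,\quad\chi\ge0,\quad\lambda\chi=0,
\]
with $\lambda$ bounded.

Let $\pi$ collect the increments of $(s,P,q,U,D,C)$ from their values at $s=0$, and put $\zeta=(\omega,\chi,\pi)$. By \eqref{order}, $|\zeta|\le cs$. The matrices $X$, $v$ and $\nu_0$ are smooth functions of $\zeta$. So \eqref{refl} and \eqref{rh} take the form
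\[
\zeta'=-\frac ks(\omega,\chi,0)+f_0(\zeta)+\lambda f_1(\zeta)+\lambda^2f_2(\zeta),
\]
with $f_0,f_1,f_2$ smooth near $0$ and the same for both solutions. The $\chi$-component is
\[
\chi'=-\frac ks\chi+\alpha(\zeta)+\lambda\beta(\zeta),\qquad \alpha=\nu_0B^TUv,\qquad\beta=|\nu_0|^2\,v^TCv .
\]
By \eqref{coer}, $\beta>0$ near $0$. Since $\chi'=0$ almost everywhere on $\{\chi=0\}$, we have $\lambda^2=-\lambda\alpha/\beta$. Hence
\begin{equation}\label{oblique}
\zeta'=-\frac ks(\omega,\chi,0)+f_0(\zeta)+\lambda f_3(\zeta),\qquad f_3=f_1-\frac\alpha\beta f_2 ,
\end{equation}
and the $\chi$-component of $f_3$ is $\beta$.

\emph{Step 2: removing the multiplier.} Let $y(\zeta)=(y_1,y_2)$ be the $(\omega,\pi)$-coordinates of the point where the integral curve of $f_3$ through $\zeta$ meets $\{\chi=0\}$. Then $(y,\chi)$ is a smooth chart near $0$ and $dy\cdot f_3=0$. For constant vectors $\gamma_1,\gamma_2$,
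\[
y(\zeta)=(\omega-\gamma_1\chi,\ \pi-\gamma_2\chi)+O(|\zeta|^2).
\]
It follows that $dy\cdot(\omega,\chi,0)=(y_1,-\gamma_2\chi)+\rho(\zeta)$, where $\rho$ is smooth, $\rho(0)=0$ and $d\rho(0)=0$. By \eqref{oblique},
\begin{equation}\label{y}
y_1'=-\frac ks\,y_1+\psi_1,\qquad y_2'=\frac ks\,\gamma_2\chi+\psi_2,\qquad \psi=(\psi_1,\psi_2)=dy\cdot f_0-\frac ks\rho .
\end{equation}
Since $|\zeta|,|\tilde\zeta|\le cs$, we have $|\psi-\tilde\psi|\le c|\zeta-\tilde\zeta|$.

\emph{Step 3: contraction.} Let $\delta(s)=\sup_{[0,s]}|\zeta-\tilde\zeta|$. The integrating factor $s^k$ in \eqref{y} gives $|y_1-\tilde y_1|\le cs\delta(s)$.

The function $h=s^k\chi\ge0$ starts at $0$ and satisfies $h'=s^k\alpha+s^k\lambda\beta$. The last term is nonnegative and vanishes where $h>0$. Therefore
\[
h(s)=\max_{0\le s_1\le s}\int_{s_1}^st^k\alpha(\zeta(t))\,dt ,
\]
the maximum being attained at the last zero of $h$ in $[0,s]$. Hence $|\chi-\tilde\chi|\le cs\delta(s)$. The second equation in \eqref{y} now gives $|y_2-\tilde y_2|\le cs\delta(s)$. As $(y,\chi)$ is a chart, $\delta(s)\le cs\delta(s)$, so $\delta$ vanishes for small $s$. This proves uniqueness.

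\emph{Step 4: convergence and stability.} By Theorem \ref{th:limit}(i), the whole sequence $z_N$ converges to $z$. By Theorem \ref{th:limit}(ii), $L$ is determined by $z$ and $\Sigma=LL^T$ almost everywhere. So $L_N\rightharpoonup L$ and $\int|L_N|^2\to\int|L|^2$, which gives strong convergence.

Let $(\bA,B)$ be controllable. Take a sequence of coefficient sets tending to the given one, and let $z^j$ be any limit point for the $j$th set. Choose $N_j\ge j$ such that the $N_j$-player solution for that set is within $1/j$ of $z^j$. The bounds of Lemma \ref{lem:bound} are uniform along this sequence. Step 1 of Appendix \ref{pf:limit} therefore applies to it, and its limit points are reflected solutions for the given coefficients. Hence $z^j\to z$ uniformly. Condition \eqref{rank} is open under uniform convergence, so the last assertion follows. $\hfill\blacksquare$

\subsection{Proof of Theorem \ref{th:explicit}}\label{pf:explicit}

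The function $h-h^0$ is nondecreasing and is locally constant where $h>0$. Almost everywhere on $\{h=0\}$ we thus have $h'=0$ and $\phi^T\theta\le0$. So $h'=\phi^T\vartheta$ and $h=1+f^Tg$. The vector $\Delta=\vartheta-\theta$ vanishes where $h>0$, is almost everywhere a nonnegative multiple of $\phi$, and satisfies $\vartheta^T\Delta=0$.

Define $z$ by \eqref{explicit}, and put $L=-g\Delta^T/\kappa$ and $\Sigma=LL^T$. Since $f^Tg=-1$ where $\Delta\neq0$,
\[
f^TL=\Delta^T/\kappa,\qquad Z=\vartheta f^T,\qquad DB+UL=e^{A^T\tau}a\,\vartheta^T/\kappa .
\]
The equations for $X$ and $C$ in \eqref{refl} follow at once. The equation for $U$ follows from $\vartheta^T\Delta=0$, and that for $D$ from $|\theta|^2-|\Delta|^2=|\vartheta|^2$.

Next, $\det(I+gf^T)=h$, $(I+gf^T)g=hg$ and $\tr(LZ)=\Delta^T\vartheta/\kappa=0$. This gives (R1). Where $h=0$ we have $(\adj X)B=-e^{-\tau\tr\bA}g\phi^T$, which gives (R2). Finally $I+gf^T$ has corank at most one, so Theorem \ref{th:unique} applies. The same computation with $\Delta=0$ gives $z^0$. $\hfill\blacksquare$

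\section{Proofs for Results in Section \ref{sec:comp}}

\subsection{Proof of Theorem \ref{th:compare}}\label{pf:compare}

(i) Given the initial states the game is deterministic, and $J_i$ is strictly convex in $u_i$. Regard $(x_i,x^{(N)})$ as the state of player $i$. By the maximum principle, a profile is an open-loop equilibrium if and only if $u_i=-B^T(p_i+\e q_i)$ for all $i$, where
\begin{align*}
-\dot p_i&=A^Tp_i+Q(x_i-\Gamma x^{(N)}),& p_i(T)&=Q_f(x_i(T)-\Gamma_fx^{(N)}(T)),\\
-\dot q_i&=\bA^Tq_i+G^Tp_i-\Gamma^TQ(x_i-\Gamma x^{(N)}),& q_i(T)&=-\Gamma_f^Tp_i(T).
\end{align*}
The averages of $(x_i,p_i,q_i)$ and the deviations from them solve two separate linear two-point problems of dimension $3n$, with coefficients affine in $\e$.

At $\e=0$ the $q$-component does not affect the others. The problem for the averages then reduces to \eqref{mfg}. The problem for the deviations reduces to the standard LQ problem with Riccati solution $D^0$. Both are uniquely solvable. Unique solvability means that a matrix depending continuously on $\e$ is invertible, so it persists for small $\e$, and the solution maps converge. Finally, $x^{(N)}(0)\to\bar x_0$ in mean square, and $\xi_i(0)$ is centered with covariance $(1-\e)S_0$. This gives (i).

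(ii) We have $\hat x^{(N)}(t)=X_N(T-t)X_N(T)^{-1}x^{(N)}(0)$ and $\hat J_i=\mathbb E\mathcal V_i|_{t=0}$, where $F_N=U_NX_N^{-1}$ and $W_N=X_N^{-T}C_NX_N^{-1}$. If $\det X(T)>0$, the limits follow from Theorem \ref{th:unique}. If $\det X(T)=0$, then $|X_N(T)^{-1}|\to\infty$. The vectors $\bar x_0$ for which $X_N(T)^{-1}\bar x_0$ is bounded then form a proper subspace.

(iii) The vectors $\bar x_0$ for which $\mathbb E\hat x^{(N)}\to\bar x$ pointwise form a subspace. Suppose it is $\mathbb R^n$. Taking $t=T$ gives $X_N(T)^{-1}\to X^0(T)^{-1}$, and then $X_N(\tau)\to X^0(\tau)$ for every $\tau$. This forces $\det X^0\ge0$. For the second assertion, $z^0$ is a reflected solution satisfying \eqref{rank}, so (ii) applies with $z=z^0$. $\hfill\blacksquare$

\subsection{Proof of Theorem \ref{th:example}}\label{pf:example}

Apply Theorem \ref{th:explicit} with $a=(4,-4)^T$ and $f=(0,1)^T$. Then
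\[
\theta=4(\tau-1),\qquad\phi=1,\qquad h^0=2(\tau-1)^2-1,\qquad T_*=1-1/\sqrt2 .
\]
By \eqref{sko}, $h=h^0$ on $[0,T_*]$, $h=0$ on $[T_*,1]$, and $h=2(\tau-1)^2$ on $[1,2]$. So $\det X^0(2)=1$ and $\det X(2)=2$. Also $\vartheta=0$ on $[T_*,1]$ and $\vartheta=\theta$ elsewhere.

All players have the same state, so their closed-loop control is $-Z_N(2-t)X_N(2)^{-1}\bar x_0$. We have $Z_N\to\vartheta f^T$ in $L^2$ and $f^TX(2)^{-1}\bar x_0=f^Te^{2A}\bar x_0/h(2)=1/2$. The limiting control is therefore $-\vartheta(2-t)/2$, and the limiting cost is $\kappa(2)/4$. In the same way, the open-loop control tends to $-\theta(2-t)$ and the cost to $1+\int_0^2\theta^2=35/3$. Finally
\[
\kappa(2)=\frac{35}3-\int_{T_*}^1\theta^2\,d\tau=\frac{35-4\sqrt2}{3}.
\]

The pair $(\bA,B)$ is controllable. By Theorem \ref{th:unique}, \eqref{rank} holds for nearby coefficients, and $z$ and $z^0$ vary continuously. Hence $X(2)$ and $X^0(2)$ stay invertible, and the limits in Theorem \ref{th:compare}(i) and (ii) stay different. $\hfill\blacksquare$

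\subsection{Proof of Theorem \ref{th:noise}}\label{pf:noise}

Put $\gamma_N=|\Theta_N|$ and $\eta_N=\e\int_0^T|X_N^{-1}|^2$. Then $c^{-1}\eta_N\le v_N\le c\eta_N$ and $\int_0^T\gamma_N^2=\e\eta_N$. Since $z_N$ and $z^0$ are bounded and $|L_N|\le c\gamma_N$, Gronwall's inequality gives
\begin{equation}\label{compare}
|z_N(\tau)-z^0(\tau)|\le c\e+c\int_0^\tau(\gamma_N+\gamma_N^2)\,dr .
\end{equation}

(i) By Theorem \ref{th:unique}, $X_N\to X^0$ uniformly, so $X_N^{-1}$ is bounded.

(iii) Since $\det X_N>0$, we have $\sup|X_N-X^0|\ge1/c$. By \eqref{compare}, $\e\eta_N\ge1/c$ for large $N$, so $v_N\ge N/c$. By the formula for $\mathcal V_i$ and \eqref{coer},
\[
\hat J_i\ge\e\int_0^T\tr\big(\sigma^TX_N^{-T}C_NX_N^{-1}\sigma\big)d\tau\ge v_N/c-\e T|\sigma|^2 .
\]

(ii) The second assertion follows from the first and \eqref{terminal}, because the independent Gaussian term then has variance bounded below in some direction. Suppose that $\eta_N\to0$ along a subsequence. Then \eqref{compare} gives, uniformly on $[0,T]$,
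\begin{equation}\label{small}
|z_N(\tau)-z^0(\tau)|\le c\e+c\int_0^\tau\gamma_N\,dr=o(\sqrt\e).
\end{equation}
Write $s=\tau-T_*$. The meromorphic function $(X^0)^{-1}$ has a pole of some order $k\ge1$ at $T_*$. Hence $c_0^{-1}|s|^k\le s_{\min}(X^0)\le c_0|s|^k$ on $[0,T_*]$ for some $c_0$.

\emph{Case 1: $k\ge2$.} Let $w=\Lambda\e^{1/(2k-1)}$, with a constant $\Lambda$ to be chosen. On $[0,T_*-w]$, as long as $|X_N-X^0|\le w^k/(2c_0)$, we have
\[
\tfrac12s_{\min}(X^0)\le s_{\min}(X_N)\le\tfrac32s_{\min}(X^0).
\]
Then $\gamma_N\le c\e|s|^{-k}$, and \eqref{small} gives $|X_N-X^0|\le c\e w^{1-k}=c\Lambda^{1-2k}w^k$, with $c$ independent of $\Lambda$. For large fixed $\Lambda$ this is below $w^k/(4c_0)$. By continuity the estimates hold on all of $[0,T_*-w]$. Thus
\[
\eta_N\ge c^{-1}\e\int_w^{2w}s^{-2k}ds\ge c^{-1}\Lambda^{1-2k},
\]
a contradiction.

\emph{Case 2: $k=1$.} The corank at $T_*$ may be even, so $\det X^0$ need not change sign. We show instead that the singular block of $X_N$ stays almost symmetric while its signature changes.

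\emph{Step 1: normalization.} Let $X_*=X^0(T_*)$ and $C_*=C^0(T_*)$. Let the columns of $V$ and $E$ be bases of $\ker X_*$ and $\ker X_*^T$. Complete them to bases in which $X_*$ becomes $\mathrm{diag}(I,0)$. For invertible $X=X_*+O(\delta)$ with $\delta$ small, the Schur complement $Y$ of the upper left block satisfies
\begin{equation}\label{schur}
Y=E^TXV+O(\delta^2),\qquad X^{-1}=VY^{-1}E^T+O(1+\delta|Y^{-1}|),\qquad |Y^{-1}|\le c|X^{-1}| .
\end{equation}
For $X^0$ we get $Y=sH+O(s^2)$ with $H=E^T\Upsilon U^0(T_*)V$. As the pole is simple, $H$ is invertible, and hence $E^T\Upsilon E\succ0$. Also $V^TC_*V\succ0$ by \eqref{coer}. Normalizing the bases and using a singular value decomposition, we may assume
\[
E^T\Upsilon E=V^TC_*V=I,\qquad H\ \text{diagonal and positive definite}.
\]

Let $\mathcal I=[T_*-\sqrt\e,\,T_*+\sqrt\e]$, which lies in $[0,T]$ for large $N$. To the left of $\mathcal I$, \eqref{small} and \eqref{schur} give
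\begin{equation}\label{outer}
\gamma_N\le c\e/|s|,\qquad X_N^{-1}=s^{-1}VH^{-1}E^T+O(1+\sqrt\e/s^2).
\end{equation}
On $\mathcal I$ we have $X_N=X_*+O(\sqrt\e)$. Let $Y_N$ be its Schur complement there.

\emph{Step 2: an integral equation.} By \eqref{barrier}, the pair $(X_N-X^0,U_N-U^0)$ starts at zero and solves the linear equations in \eqref{free} with forcing terms. These are $\Upsilon\Theta_N^TC_N+O(\e)$ in the first equation and $O(\e+\gamma_N+\gamma_N^2)$ in the second. Variation of constants gives
\[
X_N(\tau)-X^0(\tau)=\int_0^\tau\Upsilon\Theta_N^TC_N\,dr+O\Big(\e+\int_0^\tau(\tau-r)\gamma_N\,dr\Big).
\]
For $\tau\in\mathcal I$, both $\tau-r$ and $|C_N(r)-C_*|$ are $O(|r-T_*|+\sqrt\e)$. By \eqref{outer} and $\int_0^T\gamma_N=o(\sqrt\e)$,
\[
\int_0^{T_*+\sqrt\e}\big(|r-T_*|+\sqrt\e\big)\gamma_N\,dr=O(\e).
\]
With \eqref{schur} we obtain
\begin{equation}\label{Yeq}
Y_N(\tau)=sH+\int_0^\tau E^T\Upsilon\Theta_N^TC_*V\,dr+O(\e),\qquad\tau\in\mathcal I .
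\end{equation}

\emph{Step 3: almost symmetry.} To the left of $\mathcal I$, \eqref{outer} shows that the integrand in \eqref{Yeq} equals the symmetric matrix $\e(r-T_*)^{-1}H^{-1}$, up to an error with integral $O(\e)$. On $\mathcal I$, by \eqref{schur}, it equals $\e Y_N^{-T}+O(\e+\sqrt\e\gamma_N)$, and this error also has integral $O(\e)$.

Let $\Omega=Y_N-Y_N^T$. Since $Y_N^{-T}-Y_N^{-1}=Y_N^{-T}\Omega Y_N^{-1}$,
\[
\Omega(\tau)=\int_{T_*-\sqrt\e}^\tau\e\,Y_N^{-T}\Omega Y_N^{-1}dr+O(\e).
\]
As $\int_{\mathcal I}\e|Y_N^{-1}|^2\le c\eta_N$, Gronwall's inequality gives $\Omega=O(\e)$ on $\mathcal I$.

\emph{Step 4: contradiction.} By \eqref{small}, $Y_N=\pm\sqrt\e H+o(\sqrt\e)$ at the two ends of $\mathcal I$. So $Y_N+Y_N^T$ passes from negative definite to positive definite, and is singular at some $\tau_N\in\mathcal I$. By Step 3, $s_{\min}(Y_N(\tau_N))\le c\e$. By \eqref{schur}, $s_{\min}(X_N(\tau_N))\le c\e$.

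We have $|X_N'|\le c(1+\gamma_N)$, and the integral of $\gamma_N$ over an interval of length $\e$ is at most $\e\sqrt{\eta_N}$. Hence $s_{\min}(X_N)\le c\e$ on $[\tau_N,\tau_N+\e]$. This gives $\eta_N\ge\e\cdot\e\cdot(c\e)^{-2}=c^{-2}$, a contradiction. $\hfill\blacksquare$

\end{document}
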